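# The Price of Pure Differential Privacy for Mean Estimation on Trust Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study private estimation of a sum, or equivalently a mean, by $n$ agents who trust only their neighbors in a graph $G$. Ghazi, Kumar, Manurangsi, and Wang introduced this model and left a gap of order $\sqrt n$ between their bounds on the mean squared error under pure differential privacy. Let $\vartheta$ be the Lovász number of the square of $G$. At a constant privacy level, we show that the optimal error lies between $\Omega(\vartheta)$ and $O(\vartheta^2)$ for any number of agents, and that the square cannot be avoided. More precisely, for $n\ge K/\epsilon^2$ and $\delta\le\epsilon^2/8$, the worst error over graphs with $\vartheta\le K$ is

$$\Theta\left(\frac{K}{\epsilon^2}\min\left\{K,\ \ln\frac{en}{K},\ \ln\frac1\delta\right\}\right).$$

Hence, unlike in the central and local models, pure privacy can cost an unbounded factor more than concentrated privacy even for adding bits. In dimension $d$, the bound that is independent of $n$ becomes $O(d^2\vartheta^2/\epsilon^2)$, and it is again tight. When $d\ge\ln n$ and the agents hold enough records, the error is $\Theta(d^2\vartheta/\epsilon^2)$ on every graph. The results are information-theoretic and place no limit on communication.

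## I. Introduction

Summation is the basic step of private distributed learning, as statistical queries and gradient computations both reduce to it. Under differential privacy (DP) [1], a trusted curator can add $n$ bits with mean squared error $O(1/\epsilon^2)$. In the local model [2], where nobody is trusted, the error grows linearly with $n$, even with interaction [3], [4].

Trust graph DP, introduced in [5], interpolates between these models. The data of each agent must be protected against the coalition of all its nonneighbors in a graph $G$. For pure DP, the protocol of [5] has error $O(\gamma^*/\epsilon^2)$, where $\gamma^*$ is the fractional domination number of $G$. The lower bound of [5] is proportional to the packing number, i.e., the largest number of disjoint closed neighborhoods. These quantities can differ by a factor of order $\sqrt n$, and closing the gap is stated there as an open problem. We know of no published improvement for general graphs.

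Related work treats other trust assumptions. If every two closed neighborhoods intersect, secure computation against general adversary structures [6] can emulate a curator. Correlated noise has been used to reach central accuracy with Gaussian noise [7] and under pure DP [8]. In the shuffle model, bits can be added with constant error under pure DP [9]. These results might suggest that pure DP is never an obstacle for a single sum. We show that on trust graphs it is one, and we determine its worst-case cost.

With $\vartheta$ denoting the Lovász number [10] of the square of $G$, our results are the following.

- We give a pure DP protocol for $d$-dimensional sums with error $O(d^2\vartheta^2/\epsilon^2)$, independently of $n$ (Theorem 1). Consequently, a family of graphs admits bounded error if and only if $\vartheta$ is bounded (Corollary 1).

- We prove that the quadratic dependence on $\vartheta$ is optimal in every dimension, against all interactive protocols (Theorem 2).

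- For scalar sums, we determine the worst-case error up to absolute constants, jointly in $n$, $\vartheta$, $\epsilon$, and $\delta$ (Theorem 3). In particular, the factor $\ln(1/\delta)$ of the Gaussian mechanism can be necessary for a single sum.

- For $d\ge\ln n$ and at least $d/\epsilon$ records per agent, we determine the pure DP error of every graph up to absolute constants (Corollary 1).

Several techniques come from other areas. Our multiscale decoder follows robust phase estimation [11]. The hard instances are built from Frankl–Rödl graphs [12]. We analyze them by comparison with the noise operator, as in [13], and by the Fourier-level argument of [14]. We reduce their size by random sampling, as in [15].

## II. Preliminaries

### A. Notation

We write $[n]\triangleq\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\mathbf 1$ for the all-ones vector. The symbols $c$ and $C$, and the constants hidden in order notation, are positive and absolute. The closed neighborhood of a vertex $v$ is $T_v$. Distinct vertices $u,v$ are adjacent in the square $G^2$ if $T_u\cap T_v\neq\emptyset$. Throughout, $0<\epsilon\le1$, $0\le\delta\le1/2$, and $\ln(1/0)=\infty$.

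### B. System Model (Problem Formulation)

The agents are the vertices of a graph $G$ on $[n]$. Agent $v$ holds a dataset $x_v$ of $m$ records from the unit ball of $\mathbb R^d$, with sum $s_v$. The goal is to estimate $S\triangleq\sum_v s_v$. The error for the mean follows on dividing by $(nm)^2$.

A protocol proceeds in rounds, and all agents follow it. In each round, an agent may send finite strings privately to any other agents and may broadcast a finite string. These strings depend on its data, its private randomness, and what it has received. The protocol stops almost surely. The broadcasts determine both the stopping time and the estimate $\hat S$. The *error* of the protocol is $\sup_x\mathbb E\|\hat S-S\|^2$.

### C. Differential Privacy

For a set $T$ of agents, let $\mathsf{Out}(T)$ consist of all broadcasts and all private messages with an endpoint outside $T$.

**Definition 1 ([5]).** A protocol is $(\epsilon,\delta)$-private on $G$ if, for every $v$, all inputs $x,x'$ that differ in one record of $v$, and every set $A$,

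$$\Pr_x[\mathsf{Out}(T_v)\in A]\le e^\epsilon\Pr_{x'}[\mathsf{Out}(T_v)\in A]+\delta .$$

The infimum of the error over such protocols is denoted by $R_{\epsilon,\delta}(G)$.

The aggregation problem of [5] corresponds to $m=d=1$ and $\delta=0$. In that case our lower bounds use only two input values, so all our bounds apply to inputs in $\{0,\dots,\Delta\}$ after multiplication by $\Delta^2$.

Applying the inequality of Definition 1 $t$ times gives *group privacy*, with parameters $(\epsilon t,\ \delta e^{\epsilon t}/\epsilon)$.

### D. Mathematical Tools

**Definition 2 ([10]).** An orthonormal representation of a graph assigns unit vectors $a_v$ to the vertices so that distinct nonadjacent vertices get orthogonal vectors. The Lovász number is the minimum of $\max_v\langle a_0,a_v\rangle^{-2}$ over all such representations and all unit vectors $a_0$.

We write $\vartheta$ for the Lovász number of $G^2$. It lies between the independence number and the fractional clique cover number of $G^2$ [10], and hence between the packing number of $G$ and $\gamma^*$. In particular, $1\le\vartheta\le n$. Taking direct sums of representations shows that $J$ disjoint copies of $G$ have parameter at most $J\vartheta$.

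**Lemma 1.** There is a symmetric matrix $Q\succeq I/2$ with unit diagonal such that $Q_{uv}=0$ whenever $T_u\cap T_v=\emptyset$, and $\mathbf 1^\top Q^{-1}\mathbf 1\le2\vartheta$.

*Proof:* Take an optimal representation and put $b_v=a_v/(\sqrt\vartheta\langle a_0,a_v\rangle)$. Then $\|b_v\|\le1$ and $\langle a_0,b_v\rangle=\vartheta^{-1/2}$, so the Gram matrix $\Gamma$ of the $b_v$ satisfies $\Gamma\succeq\mathbf 1\mathbf 1^\top/\vartheta$. Obtain $Q$ from $\Gamma/2$ by raising each diagonal entry to $1$. Then $Q\succeq I/2+\mathbf 1\mathbf 1^\top/(2\vartheta)$. For $y=Q^{-1}\mathbf 1$, this gives $\mathbf 1^\top y=y^\top Qy\ge(\mathbf 1^\top y)^2/(2\vartheta)$. ∎

The next lemma is the standard rectangle property of protocols.

**Lemma 2.** Let $U_1,\dots,U_J$ be disjoint sets of agents, and let $\Pi$ be the transcript with the private messages inside each $U_j$ deleted. Then

$$\Pr_x[\Pi=\pi]=f_0(\pi;x_{\mathrm{rest}})\prod_j f_{U_j}(\pi;x_{U_j}),$$

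where $x_{\mathrm{rest}}$ is the data of the remaining agents. The factor $f_U$ does not depend on the choice of the other sets. It depends on $\pi$ only through the broadcasts and the messages entering or leaving $U$.

*Proof:* The probability of a full transcript is a product over the agents. The factor of an agent is the probability that it sends the listed messages when given the listed incoming ones. Sum this product over the deleted messages. ∎

We also use two inequalities on the cube $\{\pm1\}^D$ with the uniform measure. Hypercontractivity [16, Ch. 9] states that, for $0<\rho\le1$,

$$\sum_{I\subseteq[D]}\rho^{|I|}\hat f(I)^2\le\|f\|_{1+\rho}^2. \tag{1}$$

Reverse hypercontractivity, due to Borell, has the following two-function form [17]. Let $X,X'$ be uniform, with independent coordinate pairs of correlation $\rho\in(0,1)$. Then, for $f,g\ge0$,

$$\mathbb E[f(X)g(X')]\ge\|f\|_{1-\rho}\|g\|_{1-\rho}. \tag{2}$$

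Replacing $g(x)$ by $g(-x)$ shows that (2) also holds for correlation $-\rho$.

## III. Our Approach

Each of our protocols has three parts:

- a noise generation step, after which the sum of the noises has variance $O(\vartheta)$, although the noise of each agent retains unit variance given all the others (Section III-A);
- a release mechanism that turns this noise into a privacy guarantee (Section IV); and
- a decoder that recovers $S$ from the released values (Appendix B).

### A. Noise Generation

We would like the agents to hold a sample from $\mathcal N(0,Q^{-1})$. Its density is a product of one-agent and two-agent factors. Each two-agent factor can be evaluated by an agent whom both trust, so the density can be sampled by rejection.

Rejection sampling needs bounded factors, and simple truncation would violate pure DP in rare outcomes. We therefore place heavy atoms at the truncation points. An agent that draws an atom switches to uniform noise on a circle.

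For each edge $uv$ of $G^2$, fix a *referee* in $T_u\cap T_v$. Let $\nu$ be Lebesgue measure on $(-B,B)$ plus atoms of weight $w$ at $\pm B$.

> **Algorithm 1: Noise generation with period $P$**
>
> 1. Each agent $v$ draws $r_v$ with law proportional to $e^{-r^2/2}\nu(dr)$.
> 2. For each edge $uv$ of $G^2$, agents $u$ and $v$ send finely rounded copies $\tilde r_u,\tilde r_v\in[-B,B]$ to the referee.
> 3. The referee broadcasts "accept" with probability $\exp(-Q_{uv}\tilde r_u\tilde r_v-B^2)$, and "reject" otherwise.
> 4. If any edge is rejected, all agents restart with fresh randomness.
> 5. Agent $v$ sets $\xi_v=r_v\bmod P$ if $|r_v|<B$. Otherwise, it draws $\xi_v$ uniformly from $\mathbb R/P\mathbb Z$.

**Lemma 3.** For all $P,\gamma>0$, the parameters of Algorithm 1 can be chosen so that the following hold.

1. The vector $(\xi_v)_v$ is within total variation distance $\gamma$ of $g\bmod P$, where $g\sim\mathcal N(0,Q^{-1})$.
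2. For each $v$, there is a random variable $O_v$ that determines $\mathsf{Out}(T_v)$ and $(\xi_u)_{u\ne v}$. Given $O_v$, the density of $\xi_v$ is everywhere within a factor $e^{\pm\gamma}$ of a mixture, over $a$, of the densities of $\mathcal N(a,1)\bmod P$.

The proof is given in Appendix A.

### B. Reduction to a Single Agent

Lemma 3 allows us to analyze privacy as if the agents used independent noise.

**Proposition 1.** Let $F$ be a randomized map from datasets to $\mathbb R^\ell$, and let $\sigma_j,M_j>0$ for $j\in[\ell]$. Suppose that the release

$$x_v\mapsto\big(F_j(x_v)+\sigma_jg_j\bmod M_j\big)_{j\in[\ell]},\qquad g\sim\mathcal N(0,I_\ell), \tag{3}$$

is $(\epsilon/2,\delta/2)$-DP with respect to a change of one record. Then, for every $\gamma>0$, there is an $(\epsilon,\delta)$-private protocol on $G$ that publishes values $Y_j\in\mathbb R/M_j\mathbb Z$ with the following property. Under a suitable coupling, with probability at least $1-\gamma$, every $Y_j$ is within circular distance $\gamma$ of

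$$\sum_vF_j(x_v)+\sigma_jZ_j .$$

Here the agents apply $F$ independently. The $Z_j$ are centered Gaussians of variance at most $2\vartheta$, independent of each other and of the $F(x_v)$.

The proof is given in Appendix A.

## IV. Privacy

Gaussian noise alone does not give pure DP, because its log-density has unbounded slope. We describe two releases of the form (3) that remove this defect. The proofs for this section are in Appendix B.

### A. Mechanism I: Wrapping at Many Scales

Reducing a Gaussian modulo $M$ bounds the slope of its log-density, but it reveals $S$ only modulo $M$. We therefore use geometrically growing periods and give the long periods a small share of the privacy budget. Set

$$\lambda=\frac{\epsilon}{8\sqrt d},\qquad M_j=\frac{256\,\vartheta}{\lambda}\,2^j,\qquad\sigma_j^2=\frac{M_j2^{j/2}}{\lambda},\qquad j=0,\dots,J,$$

where $J$ is chosen so that $M_J\ge3nm$. For each coordinate of $s_v$ and each $j$, the agent adds fresh $\mathcal N(0,\sigma_j^2)$ noise and releases the result modulo $M_j$.

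**Lemma 4.** Mechanism I is $(\epsilon/2,0)$-DP.

### B. Mechanism II: Rare Heavy-Tailed Noise

When $\vartheta$ is large, it is cheaper to let each agent protect the tails on its own. Set

$$\kappa=\frac\epsilon{16},\qquad\tau=d+\ln\frac n\vartheta,\qquad\sigma^2=\frac\tau{\kappa^2}.$$

The agent adds $\mathcal N(0,\sigma^2I_d)$ to $s_v$. With probability $\vartheta/n$, it also adds independent noise with density proportional to $e^{-\kappa\|y\|}$, as in the mechanism of [18]. Each coordinate is released modulo $4nm$.

**Lemma 5.** Mechanism II is $(\epsilon/2,0)$-DP.

For $\delta>0$, we may instead omit the heavy-tailed noise and take $\sigma^2=33\ln(2.5/\delta)/\epsilon^2$. Since $s_v$ has sensitivity $2$, this *Gaussian release* is $(\epsilon/2,\delta/2)$-DP [19, Thm. A.1].

## V. Performance Analysis

We first state the error of the three releases and a lower bound that holds for every graph. We then construct graphs on which the upper bound is attained.

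### A. Achievable Error

**Theorem 1.** For all $G$, $m$, and $d$,

$$R_{\epsilon,\delta}(G)\le C\,\frac{d\vartheta}{\epsilon^2}\min\left\{d\vartheta,\ d+\ln\frac n\vartheta,\ \ln\frac1\delta\right\}.$$

The proof is given in Appendix B.

### B. A Lower Bound for Every Graph

**Proposition 2.** For all $G$, $m$, and $d$, we have $R_{\epsilon,0}(G)\ge\vartheta\min\{m,d/\epsilon\}^2/128$.

The proof is given in Appendix C. Together with Theorem 1, this gives the following.

**Corollary 1.** The following hold for every $G$.

1. If $m=d=1$, then $c\vartheta\le R_{\epsilon,0}(G)\le C\vartheta\min\{\vartheta,\ln(en/\vartheta)\}/\epsilon^2$.
2. If $d\ge\ln n$ and $m\ge d/\epsilon$, then $R_{\epsilon,0}(G)=\Theta(d^2\vartheta/\epsilon^2)$.

### C. Hard Trust Graphs

Let $\mathcal E$ be a nonempty symmetric set of ordered pairs of distinct elements of $[N]$. The trust graph $G(\mathcal E,t)$ has two kinds of agents:

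- $t$ *owners* of each type $i\in[N]$; and
- one *helper* for each unordered pair $\{i,j\}$ with $(i,j)\notin\mathcal E$, including the case $i=j$.

The helpers form a clique, and an owner of type $i$ is adjacent to the helpers whose pair contains $i$. There are at most $tN+N^2$ agents. Two agents are nonadjacent in the square exactly when they are owners whose types form a pair in $\mathcal E$.

We choose $\mathcal E$ geometrically. Let $D$ be a multiple of $4k$, let $z_1,\dots,z_N\in\{\pm1\}^D$, and put

$$\mathcal E=\{(i,j):\langle z_i,z_j\rangle=-D/k\}. \tag{4}$$

Assign the unit vector $(z_i/\sqrt D,\ 1/\sqrt k)/\sqrt{1+1/k}$ to the owners of type $i$. Use the last basis vector both for the helpers and as $a_0$. Definition 2 then gives $\vartheta\le k+1$.

For $L\in\mathbb R^N$, define

$$\bar L\triangleq\frac1N\sum_iL_i,\qquad\mathcal E(L)\triangleq\frac1{|\mathcal E|}\sum_{(i,j)\in\mathcal E}L_iL_j .$$

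In the lower bounds, $L_i$ is the likelihood ratio caused by changing all owners of type $i$. For $(i,j)\in\mathcal E$, changing both types gives the ratio $L_iL_j$. An accurate protocol must distinguish one changed type from both zero and two. This needs outcomes in which $\bar L$ is much larger than both $1$ and $\mathcal E(L)$. The next two lemmas limit such outcomes, even when the entries of $L$ are exponentially large in $k$.

**Lemma 6.** For every integer $k\ge15$ and every $\Lambda\ge1$, there is a nonempty set $\mathcal E$ of the form (4) such that

$$\mathcal E(L)\ge\tfrac12\Lambda^{-4/(k-1)}\bar L^2\qquad\text{for all }L\in[1/\Lambda,\Lambda]^N.$$

**Lemma 7.** For every sufficiently large multiple $k$ of $4$, there is a nonempty set $\mathcal E$ of the form (4), with $N\le e^{k/50}$, such that

$$1+\mathcal E(L)\ge\tfrac12\bar L\qquad\text{for all }L\in[0,e^{k/800}]^N.$$

Both lemmas are proved in Appendix D.

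### D. Tightness

The following theorems hold for every $m\ge1$. They are proved in Appendix E.

**Theorem 2.** For all integers $k\ge15$ and $d\ge1$, there is a graph $G$ with $\vartheta\le k+1$ and

$$R_{\epsilon,0}(G)\ge c\,d^2k^2/\epsilon^2 .$$

**Theorem 3.** Let $d=1$, $K\ge1$, $n\ge K/\epsilon^2$, and $0\le\delta\le\epsilon^2/8$. The maximum of $R_{\epsilon,\delta}(G)$ over graphs with at most $n$ vertices and $\vartheta\le K$ is

$$\Theta\left(\frac K{\epsilon^2}\min\left\{K,\ \ln\frac{en}K,\ \ln\frac1\delta\right\}\right).$$

**Remark 1.** A disjoint union of $K$ cliques has $\vartheta=K$ and scalar error $O(K/\epsilon^2)$, since one agent in each clique can act as a curator. Thus, for constant $\epsilon$, both ends of the range in part 1 of Corollary 1 occur. No function of $\vartheta$ alone determines the pure DP error up to a constant.

## VI. Examples

In this section, $m=d=\epsilon=1$.

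### A. The Two Parameters of [5]

The $\sqrt n\times\sqrt n$ rook's graph has $\gamma^*=\Omega(\sqrt n)$ [5]. Its square is complete, so $\vartheta=1$ and the error is $O(1)$.

In the other direction, let $\mathcal E$ be a uniformly random graph on $[N]$, and take $G(\mathcal E,1)$. This graph has $n=O(N^2)$ agents. With high probability, its packing number is $O(\ln n)$, whereas $\vartheta=\Omega(\sqrt N)$ [20]. The error is therefore $\Omega(n^{1/4})$. Hence, each of the two bounds in [5] can be off by a polynomial factor.

### B. Pure Versus Concentrated Privacy

Zero-concentrated DP with parameter $\rho$ [21] requires the Rényi divergences to satisfy $D_\alpha\le\alpha\rho$ for all $\alpha>1$. The Gaussian release with variance $\sigma^2$ meets this condition with $\rho_0=2/\sigma^2$.

In the proof of Proposition 1, the actual conditional laws are within a factor $e^{\pm\beta}$ of a post-processing of that release, with $\beta$ as small as we wish. Therefore $D_\alpha\le\alpha\rho_0+3\beta$ for $\alpha\ge2$, and $D_\alpha\le D_2$ for smaller $\alpha$. Taking $\beta\le\rho_0/3$ gives parameter $3\rho_0$. So error $O(\vartheta/\rho)$ is achievable on every graph.

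Now apply Theorem 3 with $K=\ln n$. On the resulting graphs, bits can be added with error $O(\ln n)$ under concentrated DP with constant $\rho$, but pure DP forces error $\Omega(\ln^2n)$.

## VII. Conclusion

We showed that the pure DP error of summation on a trust graph is governed by the Lovász number of the squared graph up to a quadratic loss, and that this loss occurs. For scalar sums, we found the worst-case error up to constants. For high-dimensional sums with enough records, we found the error of every graph.

Two questions remain. We do not have a parameter that determines the scalar error of each individual graph up to a constant. Also, Algorithm 1 may restart exponentially many times, and we do not know whether its accuracy can be reached with polynomial communication.

## Appendix A: Noise Generation

### A. Proof of Lemma 3

Let $\eta>0$ be small, and first ignore the rounding. The acceptance probabilities are at most $1$ because $|Q_{uv}|\le1$. The accepted vector $r$ has law

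$$\mu(dr)\propto e^{-r^\top Qr/2}\prod_v\nu(dr_v),$$

independently of the failed attempts.

Let $O_v$ consist of everything generated in the failed attempts, together with the final $(r_u,\xi_u)_{u\ne v}$. Agent $v$ sends $r_v$ only to members of $T_v$, and all broadcasts in the last attempt are "accept". Thus $O_v$ determines $\mathsf{Out}(T_v)$.

Let $\varphi$ be the standard Gaussian density. Given $O_v$, the law of $r_v$ is proportional to $\varphi(r-a)\nu(dr)$, where $a=-\sum_{u\ne v}Q_{uv}r_u$. The density of $\xi_v$ is therefore proportional to $H(y)+H_0$, where

$$H(y)=\sum_{j\in\mathbb Z:\,|y+jP|<B}\varphi(y+jP-a),\qquad H_0=\frac wP\big(\varphi(B-a)+\varphi(B+a)\big).$$

The periodic function $\varphi_P(y)=\sum_j\varphi(y+jP)$ has a positive minimum. Choose $b$ so that, for every $y$, the terms with $|y+jP|>b$ sum to at most $\eta\varphi_P(y)$. Assume $B>b$. There are two cases.

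- If $|a|<B-b$, then $(1-\eta)\varphi_P(y-a)\le H(y)\le\varphi_P(y-a)$.
- Otherwise, by symmetry, let $a\ge B-b$. For $z>0$,
$$\varphi(B-z-a)\le\varphi(B-a)\,e^{zb-z^2/2}.$$
Summing over a progression of step $P$ gives $H(y)\le C_{P,b}\,\varphi(B-a)$, where $C_{P,b}$ does not depend on $a$, $y$, or $B$. Fixing $w=PC_{P,b}/\eta$ gives $H(y)\le\eta H_0$.

The uniform density is a mixture of shifts of $\varphi_P$. In both cases, then, the normalized density of $\xi_v$ is within a factor $(1-\eta)^{\pm1}$ of such a mixture.

Since $Q\succeq I/2$, the unnormalized mass of the vectors having a coordinate at $\pm B$ is at most

$$2nw\,e^{-B^2/4}(2w+2\sqrt\pi)^{n-1}.$$

As $w$ does not depend on $B$, this tends to zero as $B\to\infty$. On the open box, $\mu$ is proportional to $\mathcal N(0,Q^{-1})$. Hence, for large $B$, the two laws are within total variation distance $\eta$.

Finally, with $B$ fixed, take the rounding fine enough to change the product of the acceptance probabilities by a factor within $e^{\pm\eta}$. The joint and conditional densities then change by factors within $e^{\pm2\eta}$. A sufficiently small $\eta$ gives both claims. ∎

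### B. Proof of Proposition 1

Let $\beta=\min\{\gamma,\epsilon/4\}$. Run Algorithm 1 independently for each $j\in[\ell]$, with period $M_j/\sigma_j$ and accuracy $\beta/\ell$. Agent $v$ then broadcasts $F_j(x_v)+\sigma_j\xi_{j,v}\bmod M_j$, rounded to within $\gamma/n$. Let $Y_j$ be the sum of these values. The accuracy claim follows from part 1 of Lemma 3 and from Lemma 1.

For privacy, fix $v$. Condition on the variables $O_v$ of all runs and on the randomness used by the other agents in $F$. The law of this information does not depend on the data. Together with the data of the other agents, it determines all of $\mathsf{Out}(T_v)$ except the last broadcast of $v$.

By part 2 of Lemma 3, the conditional law of that broadcast is within a factor $e^{\pm\beta}$ of the law obtained from (3) by a random shift, independent of the data, followed by rounding. Shifting and rounding are post-processing. The protocol is therefore $(\epsilon/2+2\beta,\ e^\beta\delta/2)$-private, which suffices. ∎

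## Appendix B: Release Mechanisms and Their Error

### A. Proof of Lemma 4

Let $p$ be the density of $\mathcal N(0,\sigma^2)\bmod M$. We claim that $|(\ln p)'|\le M/(2\sigma^2)$.

By symmetry, let $0\le y\le M/2$. The quantity $-\sigma^2(\ln p)'(y)$ is the mean of the points $y+iM$, $i\in\mathbb Z$, under weights proportional to $e^{-(y+iM)^2/(2\sigma^2)}$. Pairing $i$ with $-i$ shows that this mean is at most $y$. Pairing $i$ with $-1-i$ shows that it is at least $y-M/2$. The claim follows.

A change of one record moves $s_v$ by at most $2\sqrt d$ in $\ell_1$ norm. The privacy loss is thus at most

$$2\sqrt d\sum_{j\ge0}\frac{\lambda2^{-j/2}}2\le4\lambda\sqrt d=\frac\epsilon2 .\qquad∎$$

### B. Proof of Lemma 5

Let $\phi$ be the density of $\mathcal N(0,\sigma^2I_d)$. The heavy-tailed density is $\chi(y)=\kappa^de^{-\kappa\|y\|}/(d!\,V_d)$, where $V_d\le(2\pi e/d)^{d/2}$ is the volume of the unit ball. The total noise has density

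$$p=(1-\eta)\phi+\eta\psi,\qquad\eta=\vartheta/n,\qquad\psi=\phi*\chi .$$

It suffices to show $\|\nabla p\|\le4\kappa p$, since the privacy loss is then at most $8\kappa=\epsilon/2$.

Put $a=\kappa\|y\|/\tau$. We have $\|\nabla\psi\|\le\kappa\psi$ and $\|\nabla\phi\|=\kappa a\phi$, which settles the case $a\le4$.

Now let $a>4$. Jensen's inequality gives $\psi\ge\chi e^{-\kappa\sigma\sqrt d}\ge\chi e^{-\tau}$. Using $d!\le d^d$ and $\tau\ge d$, we also have

$$\frac\phi\chi=\frac{d!\,V_d}{(2\pi\tau)^{d/2}}\,e^{\tau(a-a^2/2)}\le e^{\tau(1/2+a-a^2/2)} .$$

Since $1/\eta\le e^\tau$ and $\tau\ge1$,

$$\frac{a\phi}{\eta\psi}\le a\,e^{\tau(5/2+a-a^2/2)}\le4e^{-3/2}<1 .$$

Hence $\|\nabla p\|\le2\kappa\eta\psi\le2\kappa p$. ∎

### C. Proof of Theorem 1

Apply Proposition 1 to each of the three releases. All estimates will lie in $[-nm,nm]^d$, so the exceptional event contributes at most $4\gamma d(nm)^2$. We take $\gamma$ small enough that this contribution and the rounding are negligible.

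*Mechanism I.* Consider one coordinate, whose true sum we again call $S$. The noise $\sigma_jZ_j$ at level $j$ has variance at most $2\vartheta\sigma_j^2=M_j^22^{-j/2}/128$. Therefore

$$\Pr\big[|\sigma_jZ_j|>M_j/8\big]\le2e^{-2^{j/2}}. \tag{5}$$

Call level $j$ *good* if $Y_j$ is at circular distance less than $M_j/6$ from $S$. For small $\gamma$, outside the exceptional event, a level can be bad only on the event in (5).

Set $y_{J+1}=0$. For $j=J,\dots,0$, let $y_j$ be the real number congruent to $Y_j$ modulo $M_j$ that is nearest to $y_{j+1}$. Output $y_0$, clipped to $[-nm,nm]$.

Suppose that $|y_{j+1}-S|\le M_j/3$, as holds for $j=J$. If level $j$ is good, the representative of $Y_j$ nearest to $S$ is at distance less than $M_j/2$ from $y_{j+1}$. It therefore equals $y_j$, and $|y_j-S|<M_j/6=M_{j-1}/3$.

Consequently, if all levels are good, then $|y_0-S|\le M_0$. If the highest bad level is $i$, then

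$$|y_0-S|\le M_i/3+\sum_{j\le i}M_j/2\le2M_i .$$

The error per coordinate is at most $M_0^2\big(1+8\sum_{i\ge0}4^ie^{-2^{i/2}}\big)=O(d\vartheta^2/\epsilon^2)$. Summing over the coordinates gives the first bound.

*Mechanism II and the Gaussian release.* In each coordinate, output the point of $[-nm,nm]$ nearest to $Y_j$ on the circle of length $4nm$. Circular and ordinary distances agree on this interval. The deviation from the true sum is thus at most twice the magnitude of the noise, plus $2\gamma$.

For Mechanism II, the expected squared norm of the total noise is at most

$$2\vartheta d\sigma^2+n\cdot\frac\vartheta n\cdot\frac{d(d+1)}{\kappa^2}\le\frac{4d\vartheta\tau}{\kappa^2}.$$

For the Gaussian release, it is at most $2\vartheta d\sigma^2=O(d\vartheta\ln(1/\delta)/\epsilon^2)$. These are the other two bounds. ∎

## Appendix C: Proof of Proposition 2

Consider an $(\epsilon,0)$-private protocol with finite error $R$. Let

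$$t=\max\big\{1,\min\{m,\lfloor d/(4\epsilon)\rfloor\}\big\}\ge\min\{m,d/\epsilon\}/8 .$$

Draw independent uniform vectors $X_v\in\{\pm1\}^d$. Give agent $v$ exactly $t$ copies of $X_v/\sqrt d$, and set its other records to zero. Define

$$\hat X_v=\mathbb E[X_v\mid\mathsf{Out}(T_v),(X_u)_{u\ne v}],\qquad W_v=\hat X_v-X_v,\qquad E=\frac{\sqrt d}t\hat S-\sum_uX_u .$$

We establish three properties of these random vectors.

First, $\mathbb E\|W_v\|^2=d-\mathbb E\|\hat X_v\|^2\ge d/2$. Indeed, by group privacy, any two posterior probabilities of $X_v$ have ratio at most $e^{\epsilon t}$. If $t=1$, each coordinate of $\hat X_v$ has magnitude at most $\tanh(1/2)<1/2$. Otherwise, the posterior has relative entropy at most $\epsilon t\le d/4$ from the uniform law. Superadditivity over the coordinates and Pinsker's inequality then give $\|\hat X_v\|^2\le d/2$.

Second, $\mathbb E\langle W_v,E\rangle=\mathbb E\|W_v\|^2$, because $E-W_v$ is a function of the conditioning variables that define $\hat X_v$.

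Third, $\mathbb E\langle W_u,W_v\rangle=0$ if $T_u\cap T_v=\emptyset$. To see this, apply Lemma 2 to $T_u$ and $T_v$. Given the resulting $\Pi$ and the data of all agents other than $u$ and $v$, the vectors $X_u$ and $X_v$ are independent, with laws proportional to $f_{T_u}$ and $f_{T_v}$. By Lemma 2 applied to each set alone, these laws have means $\hat X_u$ and $\hat X_v$.

The normalized $W_v$ thus form an orthonormal representation of $G^2$ in $L^2$. Taking the normalized $E$ as $a_0$ in Definition 2 gives

$$\vartheta\le\max_v\frac{\mathbb E\|E\|^2}{\mathbb E\|W_v\|^2}\le\frac{2R}{t^2}.\qquad∎$$

## Appendix D: Proofs of Lemmas 6 and 7

Let $D$ be a multiple of $4k$, and let $\Omega=\{z\in\{\pm1\}^D:\prod_iz_i=1\}$. Let $\zeta$ be uniform over the sign vectors with coordinate sum $-D/k$, and let $p$ be the fraction of such vectors in the cube. They have $(D+D/k)/2$ negative entries, an even number, so $\zeta\in\Omega$.

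Put $\lambda_j=\mathbb E[\zeta_1\cdots\zeta_j]$, so that $\lambda_0=1$ and $\lambda_1=-1/k$. We have

$$\lambda_{D-j}=\lambda_j,\qquad-\frac Dk\lambda_j=j\lambda_{j-1}+(D-j)\lambda_{j+1},\qquad\sum_j\binom Dj\lambda_j^2=\frac1p. \tag{6}$$

The first identity uses $\zeta\in\Omega$. The second follows by expanding $\mathbb E[\zeta_1\cdots\zeta_j\sum_i\zeta_i]$. The third is Parseval's identity for the density of $\zeta$.

Let $X$ be uniform on $\Omega$, and let $Y$ be the coordinatewise product of $X$ and $\zeta$. Then $(X,Y)$ is uniform over the pairs in $\Omega^2$ with inner product $-D/k$. We extend functions on $\Omega$ by zero to the cube. Their Fourier coefficients satisfy $\hat f(I)=\hat f([D]\setminus I)$, and

$$\mathbb E[f(X)g(Y)]=2\sum_I\lambda_{|I|}\hat f(I)\hat g(I). \tag{7}$$

### A. Proof of Lemma 6

Let $z_1,\dots,z_N$ list $\Omega$, put $\rho=1/k$, and let $D\to\infty$. We first show that

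$$\max_j\big|\lambda_j-(-\rho)^j-(-\rho)^{D-j}\big|\to0. \tag{8}$$

For fixed $j$, the recurrence in (6) gives $\lambda_j\to(-\rho)^j$. For $1\le j\le D/4$, it gives $|\lambda_{j+1}|\le\frac12\max\{|\lambda_j|,|\lambda_{j-1}|\}$, and hence $|\lambda_j|\le2^{-j/2}$. For $D/4\le j\le3D/4$, we have $\binom Dj\ge2^{D/2}$, while $p\ge e^{-D\rho^2}/(D+1)$. The last identity in (6) then shows that $\lambda_j\to0$ uniformly in this range. Together with $\lambda_{D-j}=\lambda_j$, this proves (8).

View $L$ as a function $f$ on $\Omega$. By (7), (8), and (2), uniformly over $L\in[1/\Lambda,\Lambda]^N$,

$$\mathcal E(L)=4\sum_I(-\rho)^{|I|}\hat f(I)^2+o(1)\ge4\|f\|_{1-\rho}^2-o(1).$$

On the cube, $\mathbb Ef=\bar L/2\ge1/(2\Lambda)$ and $\mathbb Ef^{1-\rho}\ge\Lambda^{-\rho}\mathbb Ef$. Thus

$$\|f\|_{1-\rho}\ge\mathbb Ef\cdot(\mathbb Ef/\Lambda)^{\rho/(1-\rho)}\ge\frac{\bar L}2(2\Lambda^2)^{-1/(k-1)} .$$

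Since $2^{-2/(k-1)}>0.9$ and $\bar L\ge1/\Lambda$, a sufficiently large $D$ proves the lemma. ∎

### B. Proof of Lemma 7

Take $D=k^2$ and $h=k/200$. By Stirling's formula, $kp\to\sqrt{2/(\pi e)}$, so $p\ge1/(3k)$ for large $k$.

*1) Eigenvalues.* We claim that $|\lambda_j|\le(3\sqrt j/k)^j$ for $1\le j\le k$. This holds for $j=1$. For the inductive step, put $a=3\sqrt j/k$. The recurrence in (6) gives

$$|\lambda_{j+1}|\le\frac2{k^2}\big(ka^j+ja^{j-1}\big)=a^{j+1}\Big(\frac2{3\sqrt j}+\frac29\Big)\le a^{j+1}.$$

For $k<j<D-k$, we have $\binom Dj\ge k^k$, so (6) gives $|\lambda_j|\le(3k^{1-k})^{1/2}$.

*2) Mixing on $\Omega$.* Let $f,g$ be supported on $\Omega$, take values in $[0,e^h]$, and have mean $1$ on the cube. Write $w_j(f)=\sum_{|I|=j}\hat f(I)^2$.

For $1\le j\le h$, apply (1) with $\rho=j/h$. Since $\|f\|_{1+\rho}^2\le e^{2h\rho}$, we obtain $w_j(f)\le(e^2h/j)^j$. Hence

$$|\lambda_j|\,w_j(f)\le(3e^2/200)^j\le9^{-j}.$$

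For $h<j\le k$, we use $\sum_iw_i(f)\le e^h\le e^j$ to get $|\lambda_j|w_j(f)\le(3e/\sqrt k)^j\le9^{-j}$ for large $k$. The same bounds hold for $g$ and for the levels $D-j$.

In the sum in (7), levels $0$ and $D$ contribute $2$. By the Cauchy–Schwarz inequality, the absolute value of the remaining contribution is at most

$$2\sum_{j\ge1}9^{-j}+e^h(3k^{1-k})^{1/2}\le\frac12 .$$

Therefore $\mathbb E[f(X)g(Y)]\ge3=\frac34\,\mathbb E_\Omega f\,\mathbb E_\Omega g$.

Let $W(x,y)=\mathbb 1\{\langle x,y\rangle=-k\}/(2p)$ be the density of $(X,Y)$ with respect to the uniform law on $\Omega^2$. Put $U=\frac12-W$, so that $|U|\le2k$. For all $f,g:\Omega\to[0,1]$,

$$\mathbb E_{\Omega^2}[U(x,y)f(x)g(y)]\le e^{-h}. \tag{9}$$

Indeed, if both means on $\Omega$ are at least $2e^{-h}$, rescaling the preceding bound shows that the left side is negative. Otherwise, use $U\le\frac12$.

*3) Sampling.* For probability measures $\alpha,\beta$ on $\Omega$, let $\Phi(\alpha,\beta)$ be the maximum of $\mathbb E_{\alpha\otimes\beta}[U(x,y)f(x)g(y)]$ over $[0,1]$-valued $f,g$. Optimizing over $g$ gives

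$$\Phi(\alpha,\beta)=\max_f\mathbb E_\beta\big[(U_f)_+\big],\qquad U_f(y)\triangleq\mathbb E_{x\sim\alpha}[f(x)U(x,y)].$$

Replace $\beta$ by the empirical measure of $\ell$ independent draws $y_j$ from it, and let $\omega_j$ be independent uniform signs. By symmetrization and contraction [22, Lemmas 26.2 and 26.9], the expected increase of $\Phi$ is at most

$$2\,\mathbb E\max_f\frac1\ell\sum_j\omega_jU_f(y_j)\le2\,\mathbb E_{x\sim\alpha}\mathbb E\Big|\frac1\ell\sum_j\omega_jU(x,y_j)\Big|\le\frac{4k}{\sqrt\ell}.$$

Take $\ell=\lceil64k^2e^{2h}\rceil$. Start from (9) and replace both measures in turn. The resulting expected value of $\Phi$ is at most $2e^{-h}$. Allowing repeated sample points to carry different values does not change this maximum, since those values can be averaged.

Now draw $N=2\ell$ independent uniform points $z_i\in\Omega$. For large $k$, we have $N\le e^{k/50}$. The average over ordered pairs $i\ne j$ equals the average, over all splits of $[N]$ into two halves, of the average over pairs from the first half to the second. Hence

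$$\mathbb E\max_{L\in[0,1]^N}\operatorname*{avg}_{i\ne j}U(z_i,z_j)L_iL_j\le2e^{-h},\qquad\mathbb E\operatorname*{avg}_{i\ne j}W(z_i,z_j)=1 .$$

Both random variables are nonnegative. By Markov's inequality, some sample makes them at most $6e^{-h}$ and $3$, respectively. Fix such a sample.

For $L\in[0,1]^N$, we have $\operatorname{avg}_{i\ne j}L_iL_j\ge\bar L^2-1/(N-1)$. Consequently,

$$\operatorname*{avg}_{i\ne j}W(z_i,z_j)L_iL_j\ge\tfrac12\bar L^2-7e^{-h}.$$

Taking $L=\mathbf 1$ shows that $\mathcal E$ is nonempty. The left side is at most $3\mathcal E(L)$, so $\mathcal E(L)\ge\bar L^2/6-3e^{-h}$.

Rescale to $L\in[0,e^{h/4}]^N$. The last term becomes $3e^{-h/2}\le\frac12$, and we conclude that

$$1+\mathcal E(L)\ge\tfrac12+\tfrac16\bar L^2\ge\tfrac12\bar L .\qquad∎$$

## Appendix E: Proofs of Theorems 2 and 3

It suffices to prove the lower bounds for $m=1$, since further records can be set to zero.

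### A. Likelihood Ratios

Let $G(\mathcal E,t)$ be a component of the trust graph, and fix the data outside it. Let $\Pi$ consist of the broadcasts and the messages between different components. Fix a unit vector $\theta$, and consider the following laws of the transcript:

- $P_0$, when all records in the component are zero;
- $P_i$, when the owners of type $i$ hold $\theta$ and the rest hold zero;
- $P_{ij}$, when the owners of types $i$ and $j$ hold $\theta$ and the rest hold zero.

Write $p_0$ for the law of $\Pi$ under $P_0$. Write $p_1$ and $p_2$ for its laws under $P_i$ and $P_{ij}$, averaged over $i\in[N]$ and $(i,j)\in\mathcal E$, respectively.

Let $U_i$ be the union of the closed neighborhoods of the owners of type $i$. These sets satisfy $U_i\cap U_j=\emptyset$ for $(i,j)\in\mathcal E$. Let $L_i$ be the ratio of the factor $f_{U_i}$ of Lemma 2 under $P_i$ to that under $P_0$. It is defined $P_0$-almost surely and is the likelihood ratio of $\mathsf{Out}(U_i)$. By Lemma 2, for every event $A$ determined by $\Pi$,

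$$\mathbb E_0[\bar L\,\mathbb 1_A]\le p_1(A),\qquad\mathbb E_0[\mathcal E(L)\mathbb 1_A]\le p_2(A). \tag{10}$$

For every owner $v$ of type $i$, $\mathsf{Out}(U_i)$ is a function of $\mathsf{Out}(T_v)$. Group privacy therefore applies to it. Summing over its values $o$, we get

$$\mathbb E_0\min\{L_i,e^{\epsilon t}\}=\sum_o\min\{P_i(o),e^{\epsilon t}P_0(o)\}\ge1-\delta e^{\epsilon t}/\epsilon. \tag{11}$$

If $\delta=0$, then $L_i\in[e^{-\epsilon t},e^{\epsilon t}]$, and the first inequality in (10) is an equality.

### B. Proof of Theorem 2

Let $t=\lfloor kd/(15\epsilon)\rfloor\ge kd/(30\epsilon)$. Take $\mathcal E$ from Lemma 6 with $\Lambda=e^{\epsilon t}$, and let $G=G(\mathcal E,t)$. Note that $\Lambda^{4/(k-1)}\le e^{2d/7}$. Suppose that an $(\epsilon,0)$-private protocol has error at most $t^2/64$.

For $\theta\in\{\pm d^{-1/2}\}^d$, let $A_\theta$ be the event $\|\hat S-t\theta\|<t/4$. On this event, $\langle\theta,\hat S/\|\hat S\|\rangle>\sqrt{15}/4$. By Hoeffding's inequality, any fixed value of $\hat S$ satisfies this for at most a fraction $e^{-15d/32}$ of the vectors $\theta$. Since $p_0$ does not depend on $\theta$, we can fix $\theta$ with $p_0(A_\theta)\le e^{-15d/32}$.

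Markov's inequality gives $p_1(A_\theta)\ge3/4$ and $p_2(A_\theta)\le1/36$. By (10), Lemma 6, and the Cauchy–Schwarz inequality,

$$\frac{e^{-15d/32}}{36}\ge p_0(A_\theta)p_2(A_\theta)\ge\frac{e^{-2d/7}}2\,p_0(A_\theta)\,\mathbb E_0[\bar L^2\mathbb 1_{A_\theta}]\ge\frac{e^{-2d/7}}2\,p_1(A_\theta)^2\ge\frac9{32}e^{-2d/7}.$$

This is false for every $d$. Hence $R_{\epsilon,0}(G)\ge t^2/64$. ∎

### C. Proof of Theorem 3

The upper bound follows from Theorem 1, since $y\ln(en/y)$ increases for $0<y\le n$. For the lower bound, put

$$\ell^*=\min\{K,\ \ln(en/K),\ \ln(1/\delta)\}.$$

*1) Adding components.* Let $G$ have $J$ components, with independent priors on their data, and let $S_j$ be the sum in component $j$. By Lemma 2, the data of different components are independent given $\Pi$. Since $\Pi$ determines $\hat S$, the error of any protocol is at least

$$\mathbb E\operatorname{Var}(S\mid\Pi)=\sum_{j=1}^J\mathbb E\operatorname{Var}(S_j\mid\Pi). \tag{12}$$

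Revealing the data outside component $j$ cannot increase the $j$-th term. It is therefore enough to bound, for every fixed value of that data, the Bayes risk of estimating $S_j$ from $\Pi$.

*2) Large $\ell^*$.* Suppose that $\ell^*$ exceeds a sufficiently large absolute constant. Let $k$ be the largest multiple of $4$ not exceeding $\ell^*/4$. Take $\mathcal E$ from Lemma 7, and let $t=\lfloor k/(800\epsilon)\rfloor$. Let $G$ consist of $J=\lfloor K/(k+1)\rfloor\ge K/(4k)$ copies of $G(\mathcal E,t)$. Then $\vartheta\le K$.

Each copy has at most $tN+N^2\le e^k/\epsilon$ agents. The total number is at most

$$\frac Kk\Big(\frac{en}K\Big)^{1/4}\Big(\frac nK\Big)^{1/2}\le n .$$

Moreover, $\delta=\sqrt\delta\sqrt\delta\le\epsilon e^{-2k}$, so the right side of (11) is at least $1/2$.

In each copy, take $\theta=1$ and use the prior that gives weight $1/3$ to each of the three cases defining $p_0,p_1,p_2$. The corresponding sums are $0$, $t$, and $2t$. Put

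$$L_i'=\min\{L_i,e^{\epsilon t}\},\qquad q(\pi)=\mathbb E_0\big[\overline{L'}\,\mathbb 1\{\Pi=\pi\}\big].$$

By (11), $\sum_\pi q(\pi)\ge1/2$. By (10) and Lemma 7 applied to $L'$, for every $\pi$,

$$p_1(\pi)\ge q(\pi),\qquad p_0(\pi)+p_2(\pi)\ge q(\pi)/2 .$$

Any real number is at distance at least $t/2$ either from $t$ or from both $0$ and $2t$. The Bayes risk in one copy is therefore at least

$$\frac13\cdot\frac{t^2}4\sum_\pi\min\{p_1(\pi),\ p_0(\pi)+p_2(\pi)\}\ge\frac{t^2}{48}.$$

By (12), the error is at least $Jt^2/48=\Omega(Kk/\epsilon^2)=\Omega(K\ell^*/\epsilon^2)$.

*3) Bounded $\ell^*$.* In the remaining case, let $G$ consist of $\lfloor K\rfloor$ cliques of size $t=\lfloor1/\epsilon\rfloor$. It has at most $n$ vertices and $\vartheta\le K$. In each clique, let the records be all $0$ or all $1$ with equal probability, and let $p_0,p_1$ be the two laws of $\Pi$.

Group privacy gives $\sum_\pi\min\{p_1(\pi),e\,p_0(\pi)\}\ge1-e\delta/\epsilon\ge1/2$. The Bayes risk in one clique is thus at least

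$$\frac{t^2}8\sum_\pi\min\{p_0(\pi),p_1(\pi)\}\ge\frac{t^2}{16e}.$$

By (12), the error is $\Omega(K/\epsilon^2)$, which is $\Omega(K\ell^*/\epsilon^2)$ in this case. ∎
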